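# Waiting for the Noise: The Energy–Horizon Trade-off for Stable Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Katewa showed that the open-loop energy needed to steer a stochastic linear system into a target ellipsoid has a floor that no time horizon can lower. We determine how far this floor can be undercut when the controller observes the state and chooses the terminal time, subject to a deadline $T$. We consider stable systems with nondegenerate Gaussian noise that start in steady state. We prove an explicit lower bound on the energy of every such controller, in terms of the target radius and of $\sqrt{2\log T}$. A controller that waits and then applies affine feedback matches the bound, up to an explicit error that is small when both quantities are large. For small noise, under a nondegeneracy condition, we find the square root of the optimal energy up to $o(1)$. For small noise, controllable systems and invertible dynamics, the saving has exact order $\log T$ until the leading-order energy vanishes.

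## I. Introduction

The stochastic minimum-energy control (SMEC) problem asks for the cheapest input that brings a noisy linear system close to a desired state. Sharma and Katewa [1] solved it for open-loop inputs and a prescribed terminal time, and treated a data-driven version in [2]. They showed that the optimal cost converges as the horizon grows, to a limit that depends only on the stable modes. A long horizon is therefore of bounded use in open loop. A controller that observes the state has another use for it: it can wait until the noise has done part of the work. We ask how much energy this saves.

Several related problems have been studied. Covariance steering uses feedback with a prescribed terminal time [3], or with an optimized time common to all realizations [4]. Control with discretionary stopping has been solved for various scalar diffusions; see [5] and its references. In [6], an open-loop field is designed to make a rare fluctuation more likely. Acting after a favorable fluctuation is the principle of information engines [7]. In continuous time, if input and noise enter through the same matrix, minimal expected energy is a relative entropy [8], which already suggests a saving linear in $\log T$. That identity is unavailable in the model of [1], where the input and noise matrices are unrelated. We know of no earlier determination of the trade-off for this model.

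We make three contributions, for stable systems started in steady state. First, we give a lower bound for all causal controllers and a nearly matching construction (Theorem 1). The error depends on the dimension $n$ and on $T$ only through $\sqrt{\log\log(nT)}$. Second, for small noise we reduce the problem to a family of QCQPs, and we find the exact second-order term when the optimum is nondegenerate (Theorem 2). Third, for controllable systems we bound the small-noise saving over [1] from both sides (Proposition 1).

The lower bound rests on one observation. A bounded budget can displace the state at only a few times, and these times are known one step ahead. The noise is therefore typical whenever the input is having an effect, so a rare fluctuation must be complete before the input starts. Our other tools are standard: entropy duality as used in robust control [9], approximate sampling from about $e^{\mathrm{KL}}$ draws [10], [11], and Gaussian concentration [12].

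*Notation:* $|\cdot|$ is the Euclidean or $\ell^2$ norm, and $\|\cdot\|$ is the spectral norm. We write $\pi=\mathcal N(0,I)$, and $\mathrm{KL}$ for relative entropy. $F$ is the standard normal distribution function. An infeasible minimization has value $\infty$.

## II. Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,$$
with i.i.d. noise $w(t)\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, independent of $x(0)$. Throughout, **$A$ is Schur stable and $x(0)\sim\mathcal N(0,W)$**, where $W=AWA^\top+\Sigma$. The error covariance used in [1] then equals $W$ at every time.

After linear changes of state and input, we may take $W=I$ and the input weight equal to $I$. Then $AA^\top+\Sigma=I$, so $\Sigma\preceq I$ and $\rho\triangleq\|A\|<1$. Define
$$h\triangleq\frac1{1-\rho},\quad C_k\triangleq[B\ \ AB\ \cdots\ A^{k-1}B],\quad G_k\triangleq C_kC_k^\top,\quad \Gamma_k\triangleq A^k(A^k)^\top,$$
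with $G_0=0$.

### A. Open-Loop Inputs

Fix $x_f$, $\epsilon>0$ and $\delta\in(0,1)$. The normalized chance constraint of [1] reads $\mathbb P\{|x(T)-x_f|\le\epsilon\}\ge1-\delta$. When it can be met, it is equivalent to $|C_Tu-x_f|^2\le\gamma$ for a constant $\gamma=\gamma(n,\epsilon,\delta)$. The least energy $J_T^*$ is nonincreasing in $T$. Its limit $J_\infty^*$ is the floor found in [1].

### B. Feedback with a Free Terminal Time

Let $\mathcal F_t$ be generated by $x(0),w(0),\dots,w(t-1)$ and an independent random seed. A *policy with budget $E$* consists of adapted inputs and a stopping time $\theta\le T$ such that
$$\sum_{t<\theta}|u(t)|^2\le E\quad\text{almost surely}.$$
We set $u(t)=0$ for $t\ge\theta$. The policy *succeeds* if $|x(\theta)-x_f|\le\epsilon$. Let $P_T(E)$ be the supremum of the success probability, and define
$$J_T\triangleq\inf\{E>0:\ P_T(E)\ge1-\delta\}.$$
Clearly $J_T\le J_T^*$.

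## III. Solution to SMEC with a Free Terminal Time

For $\nu>0$, let $S_k\triangleq G_k+I/\nu$. This is the matrix from which [1] builds its stochastic Gramian. Define
$$\Phi_k(x)\triangleq(A^kx-x_f)^\top S_k^{-1}(A^kx-x_f),\qquad c_k\triangleq\operatorname{tr}\big(S_k^{-1}A^k\Sigma(A^k)^\top\big).$$
Then $\Phi_0(x)=\nu|x-x_f|^2$, and direct computation gives
$$\Phi_{k+1}(x)=\min_u\{|u|^2+\Phi_k(Ax+Bu)\},\qquad \mathbb E\,\Phi_k(x+w)=\Phi_k(x)+c_k.\tag{1}$$
The minimizer is
$$u=-(A^kB)^\top S_{k+1}^{-1}(A^{k+1}x-x_f).\tag{2}$$
Since $S_k^{-1}\preceq\nu I$, the function $\sqrt{\Phi_k}$ is $\sqrt\nu\rho^k$-Lipschitz.

For an integer $\tau\ge0$ and $r>0$, define
$$\phi_\tau(\nu,r)\triangleq\inf\{\mathbb E_p\Phi_\tau:\ \mathrm{KL}(p\|\pi)\le r^2/2\},\qquad D_\tau(\nu,r)\triangleq\phi_\tau(\nu,r)+\sum_{k<\tau}c_k,$$
$$V_\tau(\epsilon,r)\triangleq\sup_{\nu>0}\,[D_\tau(\nu,r)-\nu\epsilon^2]\in[0,\infty].$$
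By (1), $D_\tau$ is the optimal $\tau$-step linear-quadratic cost when the initial law can be chosen in an entropy ball. The function $V_\tau$ is nonincreasing in both arguments. We begin by making it explicit.

**Lemma 1** (*Best Starting Law*). *The infimum $\phi_\tau$ is attained at a law $\mathcal N(y,\Lambda)$ with $0\prec\Lambda\preceq I$ that depends continuously on $\nu$. Further,*
$$V_\tau(\epsilon,r)=\sup_{\nu,\kappa>0}\Big[x_f^\top\Big(S_\tau+\frac{\Gamma_\tau}\kappa\Big)^{-1}x_f+\kappa\log\det\Big(I+\frac{S_\tau^{-1}\Gamma_\tau}\kappa\Big)+\sum_{k<\tau}c_k-\nu\epsilon^2-\kappa r^2\Big].\tag{3}$$

*Proof.* If $A^\tau=0$, then $\Phi_\tau$ is constant and we take $p=\pi$. Otherwise, let $p_\kappa=Z_\kappa^{-1}e^{-\Phi_\tau/(2\kappa)}\pi$. This law is Gaussian with covariance $(I+(A^\tau)^\top S_\tau^{-1}A^\tau/\kappa)^{-1}$. For every $p$ in the entropy ball,
$$\mathbb E_p\Phi_\tau=2\kappa\,\mathrm{KL}(p\|p_\kappa)-2\kappa\,\mathrm{KL}(p\|\pi)-2\kappa\log Z_\kappa\ \ge\ -2\kappa\log Z_\kappa-\kappa r^2 .$$
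A Gaussian integral shows that $-2\kappa\log Z_\kappa$ equals the first two terms in (3).

The quantity $\mathrm{KL}(p_\kappa\|\pi)$ is jointly continuous in $(\nu,\kappa)$. Its derivative in $b=1/(2\kappa)$ is $b\operatorname{Var}_{p_\kappa}\Phi_\tau>0$. It tends to $0$ as $\kappa\to\infty$, and to $\infty$ as $\kappa\to0$ because the covariance degenerates. Hence it equals $r^2/2$ at a unique $\kappa$, which is continuous in $\nu$. For this $\kappa$, the law $p_\kappa$ gives equality above. ∎

Next, we show that $\min_\tau V_\tau(\epsilon,\sqrt{2\log T})$ is the threshold for the budget, up to an explicit error.

**Theorem 1** (*Energy–Horizon Trade-off*). *Let $E>0$, $\alpha\in(0,1)$, $T\ge2$ and $r=\sqrt{2\log T}$. Define*
$$K=1+\lfloor h^2\|B\|^2E\rfloor,\qquad g=\sqrt{2\log(5K^3/\alpha)},$$
$$H=\big\lceil h(g^2+\log(nT))/2\big\rceil,\qquad \Delta=h(g+2)+\sqrt{2\log(2H)}.$$

*(a) If $E<\frac{\epsilon}{\epsilon+\Delta}V_\tau(\epsilon+\Delta,r+\Delta)$ for every $\tau<K$, then $P_T(E)\le\alpha$.*

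*(b) Suppose $\epsilon>2\Delta$ and $r>\Delta$. If $E>\frac{\epsilon}{\epsilon-\Delta}V_\tau(\epsilon-2\Delta,r-\Delta)$ for some $\tau\le T/2$, then $P_T(E)\ge1-\alpha$. This is achieved by waiting with zero input and then applying (2) for $\tau$ steps, stopping early if the budget runs out.*

The condition $r>\Delta$ implies $T\ge2K$, so (b) covers every $\tau$ that appears in (a).

*Proof.* Let $f\ge0$ be an $L$-Lipschitz function of a standard Gaussian vector, and put $\|f\|_2=(\mathbb Ef^2)^{1/2}$. Then $\operatorname{Var}f\le L^2$, and each tail of $f-\mathbb Ef$ beyond $Lg$ has probability at most $e^{-g^2/2}$ [12]. Hence
$$\mathbb P\{f>\|f\|_2+Lg\}\le e^{-g^2/2},\qquad \mathbb P\{f<\|f\|_2-L(1+g)\}\le e^{-g^2/2}.\tag{4}$$
We also use
$$(a+b)^2\le(1+\eta)(a^2+b^2/\eta),\qquad\eta>0.\tag{5}$$

*Part (a).* Fix a policy. Write $x(t)=\xi(t)+\mu(t)$, where $\xi(t)\sim\pi$ is the state under zero input and $\mu(t)=\sum_{i<t}A^{t-1-i}Bu(i)$. Young's convolution inequality gives
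$$\sum_t|\mu(t)|^2\le h^2\|B\|^2E.\tag{6}$$
Call $t$ *active* if $|\mu(t)|>1$. Time $0$ is not active, and by (6) fewer than $K$ times are active. Both the event that $t$ is active and the prediction $\hat x(t)\triangleq Ax(t-1)+Bu(t-1)$ are $\mathcal F_{t-1}$-measurable.

By hypothesis, for each $\tau<K$ we can fix $\nu_\tau$ with
$$D_\tau(\nu_\tau,r+\Delta)>(1+\Delta/\epsilon)E+\nu_\tau(\epsilon+\Delta)^2.\tag{7}$$
Let $\mathcal G$ be the event that the following hold for every $\tau<K$, with $\nu=\nu_\tau$.

(i) For all $0\le t\le T$, we have $\Phi_\tau(\xi(t))\ge\phi_\tau(\nu,r+\Delta)$.

(ii) For all active $t$ and all $k<\tau$,
$$\sqrt{\Phi_k(x(t))}\ge\sqrt{\Phi_k(\hat x(t))+c_k}-\sqrt\nu\rho^k(1+g).$$

The set $\{\Phi_\tau<\phi_\tau(\nu,r+\Delta)\}$ has $\pi$-measure less than $e^{-(r+\Delta)^2/2}$. Otherwise, $\pi$ conditioned on this set would lie in the entropy ball and contradict the definition of $\phi_\tau$. Thus (i) fails with probability at most $K(T+1)e^{-(r+\Delta)^2/2}\le2Ke^{-g^2/2}$.

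Given $\mathcal F_{t-1}$, each inequality in (ii) fails with probability at most $e^{-g^2/2}$, by (1) and (4). Thus (ii) fails with probability at most
$$K^2e^{-g^2/2}\sum_t\mathbb P\{t\text{ is active}\}\le K^3e^{-g^2/2}.$$
Therefore $\mathbb P(\mathcal G)\ge1-\alpha$. It remains to show that the policy cannot succeed on $\mathcal G$.

Suppose it does. Let $s$ be the last inactive time with $s\le\theta$. Put $\tau=\theta-s<K$ and $\nu=\nu_\tau$. For $0\le k\le\tau$, define
$$U_k=\sum_{t=s}^{\theta-k-1}|u(t)|^2+\Phi_k(x(\theta-k))+\sum_{j<k}c_j .$$
Let $k<\tau$, so that $\theta-k$ is active. If the middle term of $U_k$ is replaced by $\Phi_k(\hat x(\theta-k))+c_k$, the result is at least $U_{k+1}$, by (1). The map $b\mapsto\sqrt{a^2+b^2}$ is increasing and $1$-Lipschitz on $b\ge0$, so (ii) gives
$$\sqrt{U_k}\ge\sqrt{U_{k+1}}-\sqrt\nu\rho^k(1+g).$$
In the same way, (i) and $|x(s)-\xi(s)|\le1$ give $\sqrt{U_\tau}\ge\sqrt{D_\tau(\nu,r+\Delta)}-\sqrt\nu$. Success gives $U_0\le E+\nu\epsilon^2$. Since $1+h(1+g)\le\Delta$, summing over $k$ yields
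$$\sqrt{D_\tau(\nu,r+\Delta)}\le\sqrt{E+\nu\epsilon^2}+\sqrt\nu\,\Delta .$$
Squaring and applying (5) with $\eta=\Delta/\epsilon$ contradicts (7).

*Part (b).* Put $r_0=r-\Delta$, $\epsilon_1=\epsilon-\Delta$, $\epsilon_0=\epsilon-2\Delta$ and $\bar V=V_\tau(\epsilon_0,r_0)$.

We first analyze the steering phase. Start from the law $p=\mathcal N(y,\Lambda)$ of Lemma 1 for $(\nu,r_0)$, and apply (2) with $k=\tau-1,\dots,0$. Let $\mathbf u$ be the stacked input and $e$ the terminal error. Put $a(\nu)=\mathbb E|\mathbf u|^2$ and $b(\nu)=\mathbb E|e|^2$. Both are continuous, and (1) gives
$$a(\nu)+\nu b(\nu)=D_\tau(\nu,r_0)\le\bar V+\nu\epsilon_0^2.\tag{8}$$
We claim that some $\nu$ satisfies
$$b(\nu)\le\epsilon_1^2,\qquad\big(\sqrt{a(\nu)}+\sqrt\nu\Delta\big)^2\le E.\tag{9}$$
If $b(\nu)\le\epsilon_1^2$ for all $\nu$, any small $\nu$ works, since $a(\nu)\le D_\tau\le\nu(|x_f|^2+n)$. Otherwise, (8) shows that $b(\nu)<\epsilon_1^2$ for large $\nu$, so $b(\nu)=\epsilon_1^2$ for some $\nu$. For this value, (8) gives $a(\nu)+\nu\Delta\epsilon_1\le\bar V$. Now (5) with $\eta=\Delta/\epsilon_1$ bounds the square in (9) by $(\epsilon/\epsilon_1)\bar V<E$. This proves the claim, and we fix such a $\nu$.

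The vector $(\mathbf u,\sqrt\nu e)$ is affine in the initial state and the noise. Perturbing the state by $x'$ with $k$ steps remaining changes this vector by the optimal noiseless response from $x'$ to the target $0$. That response has squared norm $(A^kx')^\top S_k^{-1}A^kx'\le\nu\rho^{2k}|x'|^2$. Since $\Lambda,\Sigma\preceq I$, the vector is $\sqrt\nu h$-Lipschitz in the underlying standard Gaussian variables. By (4) and (9),
$$\mathbb P\{|\mathbf u|^2\le E,\ |e|\le\epsilon\}\ge1-2e^{-g^2/2}.\tag{10}$$

We now produce the law $p$ by waiting. Let $\ell=dp/d\pi$, and let $1-a_i\in(0,1]$ be the eigenvalues of $\Lambda$. Under $p$,
$$\log\ell=\mathrm{KL}(p\|\pi)+\sum_i\big[b_iz_i-\tfrac{a_i}2(z_i^2-1)\big],$$
where the $z_i$ are independent standard Gaussians and $\sum b_i^2=y^\top\Lambda y$. At $t\ge0$, the $i$-th summand has moment generating function
$$\frac{e^{ta_i/2}}{\sqrt{1+ta_i}}\exp\frac{t^2b_i^2}{2(1+ta_i)}\le\exp\Big[\frac{t^2}2\Big(b_i^2+\frac{a_i^2}2\Big)\Big].$$
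Moreover,
$$\sum_i(b_i^2+a_i^2/2)\le|y|^2+\sum_i\big(-a_i-\log(1-a_i)\big)=2\,\mathrm{KL}(p\|\pi)\le r_0^2 .$$
With $M=\exp(r_0^2/2+gr_0)$, Chernoff's bound gives $p\{\ell>M\}\le e^{-g^2/2}$.

Since $r\ge r_0+g+\sqrt{2\log(2H)}$, we have $T/(2HM)\ge e^{g^2/2}\ge g^2/2$. Since $\rho\le e^{-1/h}$, we have $\sqrt{nT}\rho^H\le e^{-g^2/2}$. Apply Lemma 2 of the Appendix, with $f(x)$ the probability of the event in (10) when steering starts from $x$. Steering from the resulting time $s\le T/2$ succeeds within budget with probability at least $1-5e^{-g^2/2}\ge1-\alpha$. ∎

The lower bound extends in two ways.

1. *Expected energy.* Under the hypothesis of (a), any policy without a budget that succeeds with probability $1-\delta$ has expected energy at least $(1-\delta-\alpha)E$. Indeed, stopping it just before it exceeds $E$ shows that it succeeds with energy at most $E$ with probability at most $\alpha$.
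2. *Arbitrary $A$.* Part (a) applies to the stable block in [1, Theorem 2], provided that block starts in steady state. The full normalized error dominates the normalized error of the block, and the proof uses only that $w(t)$ is independent of $\mathcal F_t$. We do not claim (b) in this generality.

The next result shows that (3) is an exact limiting cost, including its trace and determinant terms. Let $V\triangleq\inf_\tau V_\tau$. Being monotone in each argument, $V$ is continuous almost everywhere as a map into $[0,\infty]$.

**Corollary 1** (*Many Subsystems*). *Let $V$ be continuous at $(\epsilon,r)$, where $\epsilon,r>0$. Control $R$ independent copies of the system jointly, with target $(x_f,\dots,x_f)$, radius $\sqrt R\,\epsilon$ and $T=\lceil e^{Rr^2/2}\rceil$. Then $J_T/R\to V(\epsilon,r)$ as $R\to\infty$, for every $\delta\in(0,1)$.*

*Proof.* By (3), the function $V_\tau$ of the joint system, evaluated at $(\sqrt R\epsilon',\sqrt Rr')$, equals $RV_\tau(\epsilon',r')$. The constants $h$ and $\|B\|$ do not depend on $R$. For $E=R\bar E$ and fixed $\alpha$, we thus have $\Delta=O(\sqrt{\log R})$. By continuity, for large $R$, part (a) applies if $\bar E<V(\epsilon,r)$ and part (b) applies if $\bar E>V(\epsilon,r)$. ∎

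### A. Connection with the Open-Loop Problem for Small Noise

Now fix the system and the target ellipsoid, and divide the noise amplitude by $d\to\infty$. Multiplying state and input by $d$ restores our normalization. We therefore take
$$x_f=d\bar x,\qquad\epsilon=d\bar\epsilon,\qquad T=\lceil e^{d^2\bar r^2/2}\rceil,\tag{11}$$
with $\bar x$ and $\bar\epsilon,\bar r>0$ fixed. Define
$$v_\tau\triangleq\min\{|u|^2:\ |A^\tau y+C_\tau u-\bar x|\le\bar\epsilon,\ |y|\le\bar r\},\qquad v\triangleq\inf_{\tau\ge0}v_\tau.\tag{12}$$
This is the QCQP of [1] with a free initial state in a ball. With $C_\infty=[B\ \ AB\ \cdots]$, also define
$$v_\infty\triangleq\min\{|u|^2:\ u\in\ell^2,\ |C_\infty u-\bar x|\le\bar\epsilon\}.$$
The triangle inequality gives $\sqrt\gamma=\epsilon+O(1)$. Hence $J_\infty^*/d^2\to v_\infty$ when $(A,B)$ is controllable.

**Theorem 2** (*Small-Noise Cost*). *Consider (11) with $\delta\in(0,1)$ fixed.*

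*(a) If $v$ is continuous at $\bar\epsilon$, which holds for all but countably many $\bar\epsilon$, then $J_T/d^2\to v$.*

*(b) Suppose that $0<v<v_\infty$, that $v_\tau=v$ for exactly one $\tau$, and that for this $\tau$ some feasible point satisfies the first constraint of (12) strictly. Let $(y^*,u^*)$ be optimal, and put $q=(\bar x-A^\tau y^*-C_\tau u^*)/\bar\epsilon$. Then*
$$\sqrt{J_T}=d\sqrt v+\chi\,F^{-1}(1-\delta)+o(1),\qquad\chi\triangleq\sqrt{\frac{q^\top(I-\Gamma_\tau)q}{q^\top G_\tau q}}.$$

*Proof.* We first establish two facts.

*What waiting achieves.* Let $|y|\le\bar r$, and let $p$ be $\pi$ conditioned on the ball of radius $1/d$ around $(d-d^{-1/2})y$. Its density with respect to $\pi$ is at most $M=T\exp(-\bar r^2\sqrt d+O(\log d))$. Apply Lemma 2 with $H=\lceil d^3\rceil$ and $f$ the indicator of this ball. With probability tending to one, zero input brings the state to $dy+o(1)$ at a stopping time at most $T/2$.

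*What every policy obeys.* Let $E=O(d^2)$, and now call $t$ active if $|\mu(t)|>1/d$. By (6), there are $O(d^4)$ active times. With probability $1-o(1)$, uniformly over policies,
$$|\xi(t)|\le d\bar r+d^{-1/2}\ \text{ for all }t\le T,\qquad|w(t-1)|\le\log d\ \text{ for all active }t.\tag{13}$$
Both claims follow from $\pi\{|x|>a\}=O(a^ne^{-a^2/2})$ and the union bounds used for (i) and (ii) above.

Let $s$ be the last inactive time with $s\le\theta$. Put $k=\theta-s$, and let $\mathbf u$ stack the inputs at times $s,\dots,\theta-1$. Then
$$x(\theta)=A^k\xi(s)+A^k\mu(s)+C_k\mathbf u+Z,\qquad Z=\sum_{j<k}A^jw(\theta-1-j).\tag{14}$$
Under (13), $|Z|\le h\log d$. So on a successful run satisfying (13), the input $\mathbf u/d$ is feasible for $v_k$ with $\bar\epsilon$ replaced by $\bar\epsilon+O(d^{-1}\log d)$.

*Part (a).* Let $E=d^2\bar E$. If $\bar E<v$, the second fact and continuity give $P_T(E)\to0$. If $\bar E>v$, continuity gives $(\tau,y,u)$ with $|u|^2\le\bar E$, $|y|\le\bar r$ and $|A^\tau y+C_\tau u-\bar x|<\bar\epsilon$. Waiting for $dy$ and then applying $du$ succeeds with probability tending to one. The exceptional set is countable because $v$ is monotone in $\bar\epsilon$.

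*Part (b).* Since $0<v<\infty$, we have $\tau\ge1$. The input $u^*$ is unique by strict convexity. By strict feasibility, the KKT conditions hold. Since $u^*\ne0$, they show that $|q|=1$, that $u^*$ is a positive multiple of $C_\tau^\top q$, and that $y^*$ maximizes $q^\top A^\tau y$ over $|y|\le\bar r$. Hence
$$q^\top\bar x-\bar\epsilon=\bar r\,|(A^\tau)^\top q|+\sqrt v\,|C_\tau^\top q|.\tag{15}$$
Fix $z\in\mathbb R$ and let $E=(d\sqrt v+z)^2$. It suffices to prove that $P_T(E)\to F(z/\chi)$.

For the lower estimate, wait for $dy^*$ and then apply $(d+z/\sqrt v)u^*$. The terminal error is
$$-\epsilon q+\frac z{\sqrt v}C_\tau u^*+Z+o(1),\qquad Z\sim\mathcal N(0,I-\Gamma_\tau).$$
Its norm is $\epsilon-z|C_\tau^\top q|-q^\top Z$, up to a term tending to zero in probability. The success probability thus tends to $F(z/\chi)$.

For the upper estimate, consider successful runs satisfying (13). We claim that $k=\tau$ for large $d$ and that $\mathbf u/d\to u^*$, uniformly over such runs. Take any sequence of them with $d\to\infty$, and note that $|\mathbf u/d|^2\le v+o(1)$.

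- If $k\to\infty$ along a subsequence, a weak limit in $\ell^2$ of the zero-padded inputs $\mathbf u/d$ is feasible for $v_\infty$ and costs at most $v$. This contradicts $v<v_\infty$.
- If $k$ is constant along a subsequence, every limit of $\mathbf u/d$ is feasible for $v_k$ and costs at most $v$. So $k=\tau$, and the limit is $u^*$.

This proves the claim.

The earliest input $u^*(0)$ is nonzero. Otherwise, starting from $Ay^*$ would give $v_{\tau-1}\le v$. By the claim, the energy spent before $s$ is at most $E-|\mathbf u|^2=o(d^2)$. Hence, on these runs and for large $d$, the time $s$ equals the stopping time
$$s'\triangleq\inf\{t:\ |u(t)|\ge d\,|u^*(0)|/2\}.$$
So $Z$ equals $Z'\triangleq\sum_{j<\tau}A^jw(s'+\tau-1-j)$, which has law $\mathcal N(0,I-\Gamma_\tau)$ given $s'<\infty$.

Success implies $q^\top x(\theta)\ge d(q^\top\bar x-\bar\epsilon)$. On the other hand, (13) and (14) give
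$$q^\top x(\theta)\le d\bar r\,|(A^\tau)^\top q|+(d\sqrt v+z)|C_\tau^\top q|+q^\top Z'+o(1).$$
By (15), $q^\top Z'\ge-z|C_\tau^\top q|-o(1)$. Therefore $P_T(E)\le F(z/\chi)+o(1)$. ∎

### B. Fundamental Limit on the Saving

We now compare $v$ with the open-loop floor $v_\infty$.

**Proposition 1** (*Size of the Saving*). *Let $(A,B)$ be controllable. Put $G=C_\infty C_\infty^\top$ and $c_A=\lambda_{\min}(G^{-1}AGA^\top G^{-1})$. Then*
$$v_\infty-\frac{\bar r^2}{\lambda_{\min}(G)}\ \le\ v\ \le\ \max\{0,\ v_\infty-c_A\bar r^2\}.$$

*Proof.* Let $(\tau,y,u)$ be feasible in (12). The state $y$ can be reached from the infinite past with energy $y^\top G^{-1}y\le\bar r^2/\lambda_{\min}(G)$. Following that input by $u$ is feasible for $v_\infty$. This proves the first inequality.

The optimal input for $v_\infty$ has the form $C_\infty^\top\zeta$. With $k$ steps remaining, it has reached the state $y_k=G(A^k)^\top\zeta$ and has spent $y_k^\top G^{-1}y_k$. Since $y_k\to0$, there is a least $k$ with $|y_k|\le\bar r$. If $k=0$, then $v=0$. Otherwise, $y_k=GA^\top G^{-1}y_{k-1}$ and $|y_{k-1}|>\bar r$, so the energy already spent is at least $c_A\bar r^2$. The remaining inputs, started from $y_k$, are feasible for $v_k$. ∎

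If $A$ is invertible, then $c_A>0$. In the setting of Theorem 2(a), and as long as $v>0$, we obtain
$$(2c_A-o(1))\log T\ \le\ J_\infty^*-J_T\ \le\ \Big(\frac2{\lambda_{\min}(G)}+o(1)\Big)\log T .$$
Thus the floor is undercut, but only by an amount logarithmic in the horizon.

## IV. Examples

*A scalar system.* Let $A=a\in(0,1)$, $\Sigma=1-a^2$ and $B=b\neq0$, so that $G=b^2/(1-a^2)$. Suppose $L\triangleq\bar x-\bar\epsilon>\bar r$. Then $v_\infty=L^2/G$, $v_0=\infty$, and for $k\ge1$,
$$v_k=\frac{(L-a^k\bar r)^2}{G(1-a^{2k})}=\frac{L^2-\bar r^2}G+\frac{(a^kL-\bar r)^2}{G(1-a^{2k})}.$$
If $\bar r=a^\tau L$ for an integer $\tau\ge1$, all hypotheses of Theorem 2(b) hold, and
$$\sqrt{J_T}=\frac{d\sqrt{L^2-\bar r^2}+F^{-1}(1-\delta)}{\sqrt G}+o(1).$$
The first inequality of Proposition 1 is therefore attained. The ratio $v/v_\infty=1-a^{2\tau}$ can be arbitrarily small.

One might expect waiting simply to enlarge the target radius by $\sqrt{2\log T}$, which would give the cost $(L-\bar r)^2/G$. This is strictly less than $v$. It would require the input and the rare fluctuation to act together, which no causal policy can arrange with nonvanishing probability.

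*An infeasible open-loop problem.* Let $A=aI_2$, $\Sigma=(1-a^2)I_2$ and $B=(1,0)^\top$. Choose $\bar x$ with $\bar\epsilon<\bar x_2<\bar\epsilon+a\bar r$ and $|\bar x|>\bar\epsilon+\bar r$. For large $d$, the problem of [1] is infeasible at every horizon. Yet $y=(0,\bar r)^\top$ shows that $v_1<\infty$, while $\sqrt v\ge(|\bar x|-\bar\epsilon-\bar r)/\|C_\infty\|>0$. The noise moves the uncontrollable coordinate, and the input does the rest.

## V. Conclusion

For stable Gaussian systems in steady state, we found how far feedback with a free terminal time can improve on the open-loop limit of [1]. Up to the explicit error in Theorem 1, a horizon $T$ is worth a free choice of initial law within relative entropy $\log T$ of the steady state. The two bounds are close only when $\epsilon$ and $\sqrt{\log T}$ are large compared with $\Delta$. Sharp results for shorter horizons, for noisy measurements, and for systems with non-stable modes remain open.

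## Appendix

The following is a form of approximate rejection sampling (compare [10], [11]) along a single trajectory.

**Lemma 2** (*Sampling by Waiting*). *Let $p$ have density $\ell$ with respect to $\pi$. Let $M\ge1$, and let $H$ be a positive integer with $\rho^{2H}\le1/2$. Under zero input, there is a stopping time $s$ with values in $[0,T/2]\cup\{\infty\}$ such that, for every measurable $f:\mathbb R^n\to[0,1]$,*
$$\mathbb E[f(x(s));\,s<\infty]\ \ge\ \mathbb E_pf-p\{\ell>M\}-e^{-T/(2HM)}-\sqrt{nT}\,\rho^H.$$

*Proof.* Inspect the state at the $N=\lfloor T/(2H)\rfloor+1$ times $0,H,\dots,(N-1)H$. Accept a state $x$ with probability $\min\{1,\ell(x)/M\}$, and let $s$ be the first time of acceptance.

Suppose first that the inspected states were independent with law $\pi$. Each is accepted with probability at most $1/M$. On $\{\ell\le M\}$, the accepted state then has density, with respect to $\pi$, at least
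$$\frac\ell M\sum_{i<N}\Big(1-\frac1M\Big)^i\ge(1-e^{-N/M})\,\ell .$$
This gives the bound without its last term.

The inspected states actually form a stationary Markov chain with kernel $\mathcal N(A^Hx,I-\Gamma_H)$. By the chain rule, their relative entropy with respect to $\pi^{\otimes N}$ is
$$-\tfrac{N-1}2\log\det(I-\Gamma_H)\le nT\rho^{2H}.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{nT}\rho^H$. ∎
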